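# Ranks Improve Nonlinear Shrinkage: A Chernoff–Savage Theorem for Large Nonparanormal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study portfolio choice from $n$ observations of $p$ returns with a Gaussian copula and unknown margins. We assume that $p/n\to\gamma\in(0,\infty)$ and that the margins are nondegenerate, with a bounded moment of order greater than two. Our method, rotated-scores averaging (ROSA), rotates the normal scores at random, maps them back to returns, and averages a given eigenvalue shrinkage rule over the resulting samples. For every latent correlation matrix and every continuous rule, ROSA asymptotically loses no mean–variance utility, averaged over the direction of the signal. If $\gamma<1$ and the latent eigenvalues are bounded below, it gains strictly unless the margins are asymptotically Gaussian or the rule is asymptotically scalar. Optimal nonlinear shrinkage of the sample covariance matrix is therefore asymptotically inadmissible in this model. For bounded latent spectra, the weak inequality also holds for each fixed signal, including the global minimum-variance portfolio. In latent factor models with uniformly distributed residual eigenvectors, a second rank-based rule is asymptotically optimal among all rules. At $\gamma=2$ its utility can exceed that of the best shrinkage rule by an arbitrarily large factor.

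## 1 Introduction

A mean–variance investor needs the covariance matrix $C$ of $p$ returns, and often has a sample whose size $n$ is comparable to $p$. The usual response keeps the eigenvectors of the sample covariance matrix $S$ and corrects its eigenvalues.

Suppose that $p/n\to\gamma$ and that the empirical spectral distribution (ESD) of $C$ tends to a law $H$ with compact support in $(0,\infty)$. For Gaussian data, the ESD of $S$ tends to the law $F$ whose Stieltjes transform solves
$$
m(z)=\int\frac{H(\mathrm d\tau)}{\tau(1-\gamma-\gamma z m(z))-z}. \tag{1.1}
$$
The best correction is the function $d$ determined by
$$
\int\frac{d(\ell)}{\ell-z}\,F(\mathrm d\ell)=\Theta(z):=\frac1\gamma\Big(\frac1{1-\gamma-\gamma zm(z)}-1\Big) \tag{1.2}
$$
(Ledoit and Péché, 2011; Ledoit and Wolf, 2012, 2017). The function $\Theta$ extends continuously to $(0,\infty)$ by Silverstein and Choi (1995), and there $d(\ell)=\ell\,|1+\gamma\Theta(\ell)|^2$.

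### 1.1 The problem: latent correlation is not portfolio risk

Karamikabir and Arashi (2026) apply this correction to normal scores. Their estimator, MENS, targets the latent correlation matrix $\Sigma$ of a Gaussian copula. They form portfolios by rescaling it with marginal scales, and report lower volatility than linear shrinkage in a backtest.

Their theory does not cover that comparison. Moreover, rescaling $\Sigma$ does not produce $C$. Proposition 4.2 shows that the difference can multiply portfolio variance by a factor of order $p$.

This leaves two questions. If the Gaussian copula is correct, do ranks give better portfolios than the best shrinkage of $S$? What is the best that any procedure can do?

### 1.2 Why rotating the scores is the right tool

Let $Y$ be the latent Gaussian sample and $X=f(Y)$ the observed one. For an $n\times n$ orthogonal matrix $O$, the sample $f(OY)$ has the same law as $X$, whatever $\Sigma$ is. Averaging a portfolio over such rotations preserves its expected return and reduces its expected variance.

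With Gaussian margins, rotations that fix the sample mean leave $S$ unchanged, so nothing is gained. With other margins, $S$ contains extra noise that the average removes. Neither $Y$ nor $f$ is known, but normal scores and empirical quantiles can replace them.

### 1.3 Contributions

All results assume proportional growth and a moment of order greater than two. Except in Theorem 3, performance is utility averaged over the signal direction.

- **Theorem 1** shows that ROSA is asymptotically never worse than the rule it averages, and identifies the gain. There is no condition on $\Sigma$, so market factors are allowed.
- **Theorem 2** characterizes equality when $\gamma<1$ and $\Sigma$ is bounded below. If $\Sigma$ is also bounded above, the margins are non-Gaussian, and $C$ has a nondegenerate limiting spectrum, then ROSA beats the oracle that chooses every eigenvalue knowing $C$.
- **Theorem 3** extends the weak inequality to each fixed signal when $\|\Sigma\|$ is bounded.
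- **Theorem 4** gives a rule that is optimal among all procedures, in factor models with uniformly distributed residual eigenvectors.

### 1.4 Related work and organization

Chernoff and Savage (1958) proved that the normal-scores test is never less efficient than the $t$ test, with equality only at the Gaussian law. Paindaveine (2006) and Hallin and Paindaveine (2008) obtained analogues for shape and independence in fixed dimension. We know of no earlier analogue for high-dimensional shrinkage.

Hediger, Näf and Wolf (2023) adapt nonlinear shrinkage to elliptical data. Bongiorno and Challet (2021) optimize eigenvalues for portfolio risk while keeping the sample eigenvectors. Bouchaud et al. (2026) describe Spearman spectra under scale mixtures.

Our averaging step is Rao–Blackwellization. Random rotations of Gaussian samples are used for testing by Langsrud (2005). Mapping correlated scores to given margins goes back to Iman and Conover (1982) and Cario and Nelson (1997). Michaud (1998) averages portfolios over bootstrap samples, and Lam (2016) selects shrinkage by sample splitting. Pennington and Worah (2017) study the spectral noise created by entrywise nonlinearities. Our second rule shrinks factor residuals, as do De Nard, Ledoit and Wolf (2021), and uses the Bayesian view of shrinkage in Bun, Bouchaud and Potters (2017).

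Section 2 defines the estimators and Section 3 proves the theorems. Section 4 works out two examples, and Section 5 states what remains open.

**Notation.** We write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the operator, Frobenius and trace norms, and $A^{\circ k}$ for an entrywise power. The spaces $L^q$ refer to the standard Gaussian law, whose distribution function is $\Phi$. The matrix $f(Y)$ has entries $f_j(Y_{ij})$, and $P=I_n-\mathbf 1\mathbf 1^\top/n$. Positive constants $c,K$ do not depend on $n$ and may change from line to line.

## 2 The Rotated-Scores Estimator

**Definition 2.1** (Liu, Lafferty and Wasserman, 2009). A vector $x$ is *nonparanormal* if $x_j=f_j(y_j)$, where the $f_j$ are strictly increasing and $y\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$.

Let $h_k$ be the orthonormal Hermite polynomials, $a_{jk}=\langle f_j,h_k\rangle_{L^2}$ and $A_k=\operatorname{diag}(a_{1k},\dots,a_{pk})$. Mehler's formula gives
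$$
C=\operatorname{Cov}(x)=\mathcal M(f,\Sigma):=\sum_{k\ge1}A_k\Sigma^{\circ k}A_k. \tag{2.1}
$$
Schur's product theorem then gives the following bounds, valid for any square-integrable $f_j$ (see Guo and Zhang, 2022):
$$
\lambda_{\min}(\Sigma)\operatorname{diag}C\preceq C\preceq\|\Sigma\|\operatorname{diag}C. \tag{2.2}
$$

Given a signal $\mu$ of expected returns, a portfolio $w$ has utility $U_\mu(w)=2\mu^\top w-w^\top Cw$. A symmetric estimate $Q$ of $C^{-1}$ gives $w=Q\mu$. Averaging over $\mu$ uniform on the unit sphere yields
$$
U(Q)=\frac2p\operatorname{tr}Q-|Q|_C^2,\qquad |Q|_C^2=\frac1p\operatorname{tr}(QCQ). \tag{2.3}
$$
The reciprocal of $\max_sU(sQ)$ is the minimum-variance criterion of Engle, Ledoit and Wolf (2019), up to an additive constant.

Put $S=X^\top PX/n$ and $G=(I+S)^{-1}$. A *shrinkage rule* is $Q=g(G)$, where $g$ lies in the space $\mathcal C$ of continuous functions on $[0,1]$. This covers every eigenvalue correction whose reciprocal is continuous on $[0,\infty]$.

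### 2.1 Assumptions

The matrix $\Sigma$ and the maps $f_j$ may depend on $n$.

**(A1)** The rows of $X=f(Y)$ are i.i.d. nonparanormal.

**(A2)** For some $q\in(2,4]$, the centred maps satisfy $\|f_j\|_{L^2}\ge c$ and $\|f_j\|_{L^q}\le K$.

**(A3)** $p/n\to\gamma\in(0,\infty)$.

Our estimators are translation invariant, so we take the $f_j$ centred. In Theorem 4, the following assumption replaces (A1).

**(A4)** Given $\Psi$, the rows of $Y$ are i.i.d. $N(0,\Sigma)$ with $\Sigma=\beta\beta^\top+D\Psi D$, and $X=f(Y)$ with strictly increasing $f_j$. Here:

- $\beta$ is a deterministic $p\times r$ matrix with $r=o(p)$, and $D^2=I-\operatorname{diag}(\beta\beta^\top)\succeq cI$.
- $\Psi$ has deterministic eigenvalues in $[c,K]$, trace $p$, and limiting ESD $H$.
- The eigenvectors of $\Psi$ are Haar distributed, conditioned on $\max_j|\Psi_{jj}-1|\le p^{-1/4}$.

The conditioning event has probability tending to one. The diagonal of $\Sigma$ is $1+o(1)$ and can be absorbed into the margins, so the data are still nonparanormal.

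### 2.2 The ROSA estimator

Let $\widehat Z_{ij}=\Phi^{-1}(R_{ij}/(n+1))$, where $R_{ij}$ is the rank of $X_{ij}$ in its column. Let $\hat f_j^0=\widehat F_j^{-1}\circ\Phi$, where $\widehat F_j$ is the empirical distribution function of that column.

Fix a smooth even probability density $\kappa_0$ supported in $[-1,1]$, put $T=\log\log n$, and define
$$
(\mathsf Kf)(z)=\int f\big(T\tanh(z/T)+v/T\big)\kappa_0(v)\,\mathrm dv,\qquad \hat f_j=\mathsf K\hat f_j^0 .
$$

**Algorithm 1 (ROSA).** The inputs are $X$, a rule $g$, and an integer $B=B_n\ge1$.

1. Compute $\widehat Z$ and $\hat f_1,\dots,\hat f_p$.
2. Draw $O_1,\dots,O_B$ independently and uniformly from the rotations of $\mathbb R^n$ that fix $\mathbf 1$.
3. Form $X^{*b}=\hat f(O_b\widehat Z)$ and the corresponding matrices $S^{*b}$ and $G^{*b}$.
4. Return $\bar Q_g=B^{-1}\sum_bg(G^{*b})$.

To choose $g$ from the data, set aside $\lceil\sqrt n\rceil$ rows and run Algorithm 1 on the others. Replace $C$ in (2.3) by the sample covariance of the rows set aside. Maximize the resulting criterion over polynomials $g$ whose degree and absolute coefficients are at most $\log n$. This is a concave quadratic program, and we call its output $\widehat Q_{\rm ROSA}$.

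### 2.3 The plug-in estimator

Choose $\hat r$ with $r\le\hat r=o(p)$, a bandwidth $\eta>0$, and a small floor $\varepsilon_0>0$.

**Algorithm 2.**

1. Let $\widehat Z_1$ be a best rank-$\hat r$ approximation of $\widehat Z$. Write $\widehat Z-\widehat Z_1=\widehat E\widehat D$, where $\widehat D\succeq0$ is diagonal and the columns of $\widehat E$ have norm $\sqrt n$.
2. Let $\hat m$ be the Stieltjes transform of the ESD of $\widehat E^\top\widehat E/n$. Define $\widehat\Theta$ by (1.2), using $\hat m$ and $p/n$.
3. Set $\hat d_\eta(\ell)=\operatorname{Im}\widehat\Theta(\ell+i\eta)/\operatorname{Im}\hat m(\ell+i\eta)$, clipped to $[\varepsilon_0,1/\varepsilon_0]$.
4. Let $\widehat\Sigma$ be the correlation matrix of $\widehat Z_1^\top\widehat Z_1/n+\widehat D\,\hat d_\eta(\widehat E^\top\widehat E/n)\,\widehat D$.
5. Form $\widehat C=\mathcal M(\hat f^0,\widehat\Sigma)$, raise its eigenvalues to at least $\varepsilon_0$, and return the inverse $\widehat Q_\eta$.

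## 3 Theoretical Results

We repeatedly use the inequality
$$
\|A^\top A-A'^\top A'\|_1\le\|A-A'\|_F\,(\|A\|_F+\|A'\|_F) \tag{3.1}
$$
and its analogue for covariance matrices of random vectors. Since $\operatorname{tr}C\le Kp$, we have $|Q|_C\le K\|Q\|$. Utilities of shrinkage rules are therefore bounded, and Lipschitz in $g$ on bounded subsets of $\mathcal C$. For them, convergence in probability implies convergence in mean.

### 3.1 Required lemmas

Assumptions (A1)–(A3) hold throughout this subsection.

**Lemma 3.1.** *Let $\tilde f_j=\mathsf Kf_j$ and $2\le q'<q$.*

*(i) All the $f_j$, over all $n$, lie in one compact subset of $L^{q'}$, and $\max_j\|\tilde f_j-f_j\|_{L^{q'}}\to0$.*

*(ii) The $\tilde f_j$ and their first two derivatives are uniformly bounded by $n^{o(1)}$. With probability tending to one, $|\hat f_j-\tilde f_j|+|\hat f_j'-\tilde f_j'|\le n^{-1/4}$ everywhere, for all $j$.*

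*Proof.* Monotonicity and (A2) give $|f_j(z)|\le K\Phi(-|z|)^{-1/q}$. Helly's theorem and uniform integrability give compactness.

If $f_{j_n}\to f$ at the continuity points of $f$, then $\mathsf Kf_{j_n}\to f$ there too, by monotonicity. Also,
$$
|\mathsf Kf_j(z)|\le|f_j(z-1)|+|f_j(z+1)|+K .
$$
By Hölder's inequality, the right side is bounded in $L^{q''}$ for each $q''<q$. This proves (i).

On $[-T-2,T+2]$, both $|f_j|$ and the reciprocal of the Gaussian density are at most $n^{o(1)}$. Differentiating the kernel gives the first claim of (ii). By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one,
$$
f_j(z-n^{-1/3})\le\hat f^0_j(z)\le f_j(z+n^{-1/3})\qquad(|z|\le T+1,\ j\le p).
$$
Hence $\int_{-T-1}^{T+1}|\hat f_j^0-f_j|\,\mathrm dz\le n^{-1/3+o(1)}$, which gives the second claim. ∎

The second lemma compares the scores with the latent sample.

**Lemma 3.2.** *With $N=\widehat Z-PY$,*
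$$
\mathbb E\|\widehat Z-Y\|_F^2\le Kp\log n,\qquad \mathbb E\|N\|^4\le K\big(p^2/n+\|\Sigma\|_F^2\big)\log^2n .
$$

*Proof.* The function $\Phi^{-1}(u)$ is Lipschitz in $\log(u/(1-u))$. The logit of the $i$th uniform order statistic is distributed as $\log\Gamma_i-\log\Gamma'_{n+1-i}$, for independent gamma variables of the indicated shapes. Moreover, $\mathbb E\log^4(\Gamma_i/i)\le K/i^2$. By Minkowski's inequality, each column of $\widehat Z-Y$ has a norm with fourth moment at most $K\log^2n$. This proves the first bound.

The same moment bound holds for the columns $\nu_j$ of $N=P(\widehat Z-Y)$. By exchangeability, $\mathbb E\nu_j\nu_j^\top=P\,\mathbb E\|\nu_j\|^2/(n-1)$. The matrix $\nu_j\nu_j^\top$ is an even function of the $j$th latent column, so its Hermite expansion has no linear term. Mehler's formula gives
$$
\mathbb E(\nu_j^\top\nu_k)^2\le\frac{(\mathbb E\|\nu_1\|^2)^2}{n-1}+\Sigma_{jk}^2\,\mathbb E\|\nu_1\|^4 .
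$$
Sum over $j,k$ and use $\|N\|^4\le\|N^\top N\|_F^2$. ∎

*Remark.* Centring matters here. Lemma 3.1 of Karamikabir and Arashi (2026) asserts that $\|\widehat Z^\top\widehat Z-Y^\top Y\|/n\to0$. For bounded $\Sigma$, Lemma 3.2 shows that the limit is $\gamma$, because the latent sample mean satisfies $\|\bar y\|^2\to\gamma$. We do not use that assertion.

Let $O$ be one rotation from Algorithm 1, and set $X^*=\hat f(O\widehat Z)$ and $X'=f(OY)$. The unobservable sample $X'$ has exactly the law of $X$.

**Lemma 3.3.** *(i) $\|S^*-S'\|_1=o_P(p)$. (ii) If $\|\Sigma\|\le K$, then $\|P(X^*-\tilde f(OY))\|=o_P(\sqrt n)$.*

*Proof.* (i) With probability tending to one, Lemma 3.1(ii) gives
$$
\|X^*-\tilde f(OY)\|_F\le n^{o(1)}\|\widehat Z-Y\|_F+n^{-1/4}\sqrt{np}.
$$
Lemma 3.1(i) gives $\mathbb E\|\tilde f(OY)-X'\|_F^2=o(np)$. Apply Lemma 3.2 and (3.1).

(ii) Condition on $Y$. Outside an event of vanishing probability, Lemma 3.1(ii) holds and
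$$
\|Y\|\le K\sqrt n,\qquad\|N\|\le n^{1/3},\qquad\max_j|\bar y_j|\le n^{-1/3}.
$$
We have $O\widehat Z=OY+(ON-\mathbf 1\bar y^\top)$. Each column of $ON$ is uniform on a sphere in $\mathbf 1^\perp$. With probability tending to one, all entries of $ON-\mathbf 1\bar y^\top$ are therefore at most $n^{-1/7}$ in absolute value.

Let $\chi$ clip entries at that level, and put
$$
\Xi(O)=\hat f\big(OY+\chi(ON-\mathbf 1\bar y^\top)\big)-\tilde f(OY).
$$
In Frobenius norm, $\Xi$ has Lipschitz constant at most $n^{-1/7+o(1)}\|Y\|+n^{o(1)}\|N\|\le n^{3/8}$.

An $L$-Lipschitz function on $SO(n-1)$ deviates from its mean by more than $s$ with probability at most $2e^{-cns^2/L^2}$ (Meckes, 2019, Chapter 5). A union bound over nets of the two unit spheres gives $\|\Xi-\mathbb E\Xi\|\le Kn^{3/8}$ with probability tending to one. The rows of $\mathbb E\Xi$ are equal, so $P\,\mathbb E\Xi=0$. ∎

Large eigenvalues of $C$ could amplify small errors in $S$. The next lemma rules this out. Let $\Pi_L$ be the spectral projection of $C$ on $[0,L]$, and put $C_L=C(I-\Pi_L)$.

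**Lemma 3.4.** *Let $S^\circ\succeq0$ be any random matrix with $\|S^\circ-S\|_1=o_P(p)$. Put $G^\circ=(I+S^\circ)^{-1}$, and let $g\in\mathcal C$.*

*(i) $\lim_{L\to\infty}\limsup_np^{-1}\mathbb E\operatorname{tr}[(g(G^\circ)-g(0)I)^2C_L]=0$.*

*(ii) $p^{-1}\|g(G^\circ)-g(G)\|_F^2$ and $|g(G^\circ)-g(G)|_C$ tend to zero in probability.*

*(iii) $p^{-1}\operatorname{tr}g(G)$ and $p^{-1}\operatorname{tr}(g(G)C)$ differ from their means by $o_P(1)$.*

*Proof.* By uniform approximation we may take $g$ to be a polynomial. The projection $I-\Pi_L$ has rank $k\le Kp/L$. Since $\|G^\circ S^\circ\|\le1$,
$$
\operatorname{tr}(G^\circ C_L)\le k+\|(C-S)(I-\Pi_L)\|_1+\|S-S^\circ\|_1 .
$$
Split each $x_ix_i^\top$ according to whether $\|x_i\|^2\le Rp$. Bound the first part in Frobenius norm and the second in trace norm. As $\mathbb E(\|x_i\|^2/p)^{q/2}\le K$, we obtain
$$
\mathbb E\|(C-S)(I-\Pi_L)\|_1\le K\sqrt{kRp^2/n}+KpR^{1-q/2}+K,
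$$
where the last term accounts for centring. Take $R=\sqrt L$ and use $(g(s)-g(0))^2\le Ks$. This proves (i).

Next,
$$
\|g(G^\circ)-g(G)\|_F^2\le K\|G^\circ-G\|_1\le K\|S^\circ-S\|_1 .
$$
This controls the part $C\Pi_L$ of $C$, and (i) controls $C_L$. Hence (ii) holds.

Replacing one row changes $g(G)$ by a matrix of bounded rank and norm. The bounded-differences inequality gives concentration of $p^{-1}\operatorname{tr}g(G)$ and $p^{-1}\operatorname{tr}(g(G)C\Pi_L)$. By (i), the remaining term is close to the constant $g(0)\operatorname{tr}C_L/p$. ∎

The last lemma identifies the shrinkage oracle. Its proof, in Section 3.6, uses a standard two-resolvent calculation of the kind in Bai and Silverstein (2004). Lin and Pan (2024) give finer results for linear models under regularity conditions.

**Lemma 3.5.** *Suppose that $cI\preceq\Sigma\preceq KI$ and that the ESD of $C$ tends to $H$. Let $(\ell_a,u_a)$ be the eigenpairs of $S$, or of $X^\top X/n$. In probability,*
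$$
\frac1p\sum_a\delta_{\ell_a}\Rightarrow F,\qquad \frac1p\sum_a(u_a^\top Cu_a)\,\delta_{\ell_a}\Rightarrow d(\ell)F(\mathrm d\ell),
$$
*and $p^{-1}\sum_{\ell_a\in J}(u_a^\top Cu_a-d(\ell_a))^2\to0$ for every compact interval $J\subset(0,\infty)$.*

### 3.2 Theorem 1: rotation never loses

Define the realized and ideal gains by
$$
\widehat\Delta(g)=\frac1B\sum_b|g(G^{*b})-\bar Q_g|_C^2,\qquad \Delta_n(g)=\mathbb E\big|g(G')-\mathbb E[g(G')\mid Y]\big|_C^2 .
$$

**Theorem 1.** *Assume (A1)–(A3), with arbitrary $\Sigma$, and let $\mathcal K\subset\mathcal C$ be compact.*

*(i) We have*
$$
\mathbb E\sup_{g\in\mathcal K}\big|U(\bar Q_g)-U(g(G))-\widehat\Delta(g)\big|\to0,
$$
*and $\mathbb E\widehat\Delta(g)=(1-1/B)\Delta_n(g)+o(1)$ uniformly on $\mathcal K$.*

*(ii) With $\widehat\Delta$ computed from the training rows,*
$$
U(\widehat Q_{\rm ROSA})\ge\sup_{g\in\mathcal K}\big\{U(g(G))+\widehat\Delta(g)\big\}-\epsilon_n,\qquad\mathbb E|\epsilon_n|\to0 .
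$$

The competitor in (ii) uses all $n$ rows and may choose $g\in\mathcal K$ knowing both the data and $C$.

*Proof.* By compactness, it suffices to prove (i) for one $g$. Since $U$ is quadratic,
$$
U(\bar Q_g)=\frac1B\sum_bU(g(G^{*b}))+\widehat\Delta(g). \tag{3.2}
$$
Lemmas 3.3(i) and 3.4(ii) allow us to replace each $X^{*b}$ by $f(O_bY)$. The mean error tends to zero and is the same for every $b$.

Each $f(O_bY)$ has the law of $X$. By Lemma 3.4(iii), applied to $g$ and $g^2$, its utility differs from $U(g(G))$ by $o(1)$ in mean. These samples are conditionally i.i.d. given $Y$, so their sample variance has expectation $(1-1/B)\Delta_n(g)$. This proves (i).

For (ii), let $S_{\rm val}$ be the validation covariance. Let $A$ be independent of the validation rows, with $\|A\|\le1$. The von Bahr–Esseen inequality with exponent $q/2$ gives
$$
p^{-1}\mathbb E|\operatorname{tr}(A(S_{\rm val}-C))|\le Kn^{1/q-1/2}.
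$$
Expanding in monomials, the largest validation error over the admissible polynomials has mean $O(n^{1/q-1/2}\log^4n)=o(1)$.

Every fixed polynomial is eventually admissible, and finitely many polynomials approximate $\mathcal K$ to any accuracy. Apply (i) to the training sample. Its covariance differs from $S$ by $o_P(p)$ in trace norm, so Lemma 3.4(ii) completes the proof. ∎

*Remark.* The proof also covers Frobenius loss, with $g(G)$ regarded as an estimate of $C$. The normalized loss falls by $(Bp)^{-1}\sum_b\|g(G^{*b})-\bar Q_g\|_F^2+o_P(1)$.

### 3.3 Theorem 2: the case of equality

Measure the distance of the margins from Gaussianity, and of the rule from a scalar matrix, by
$$
\delta_n=\frac1p\sum_j\sum_{k\ge2}a_{jk}^2,\qquad s_n(g)=\mathbb E\Big[\frac{\operatorname{tr}g(G)^2}p-\Big(\frac{\operatorname{tr}g(G)}p\Big)^2\Big].
$$

**Theorem 2.** *Assume (A1)–(A3), $\gamma<1$ and $\Sigma\succeq cI$. For every $g\in\mathcal C$, and along every subsequence,*
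$$
\Delta_n(g)\to0\quad\Longleftrightarrow\quad\delta_n\,s_n(g)\to0 .
$$

*Proof.* Suppose first that $\delta_ns_n\to0$. Passing to a subsequence, one of the factors tends to zero. Consider two independent rotations.

If $\delta_n\to0$, both sample covariances are within $o_P(p)$ of $A_1Y^\top PYA_1/n$ in trace norm. Lemma 3.4(ii) then gives $\Delta_n\to0$. If $s_n\to0$, Lemma 3.4(iii) shows that both rules are within $o_P(\sqrt p)$ of the same scalar matrix in Frobenius norm. Lemma 3.4(i) again gives $\Delta_n\to0$.

For the converse, suppose that $\Delta_n\to0$ while $\delta_n,s_n\ge\delta>0$. Put $Q'=g(G')$ and $M=\mathbb E[Q'\mid Y]$. By (2.2),
$$
\mathbb E\|Q'-M\|_F^2=o(p). \tag{3.3}
$$
Call a sequence of matrices *negligible* if the distribution of its singular values tends to a point mass at zero in probability. Negligibility is preserved by sums, and by multiplication by matrices of trace norm $O_P(p)$.

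*Stage A: two subspaces with negligible sample cross-covariance.* The set $\mathcal J=\{j:\sum_{k\ge2}a_{jk}^2\ge\delta/2\}$ has at least $cp$ elements. By (3.3), there is a $Y$-measurable event $\mathcal A$, of probability at least $c$, on which the eigenvalues of $M$ have variance at least $\delta/2$.

Cover their bounded range by intervals of length $h=\sqrt\delta/4$. For one interval $J_1$, the spectral projection of $M$ has diagonal mass at least $cp$ on $\mathcal J$. On $\mathcal A$, at least $cp$ eigenvalues lie in the set $J_2$ of points at distance at least $h$ from $J_1$.

Intersect these two spectral subspaces with the range of $\Pi_L$, and call the resulting projections $P_1,P_2$. Set both to zero outside $\mathcal A$. They depend only on $Y$. For a large fixed $L$, on $\mathcal A$,
$$
\sum_{j\in\mathcal J}(P_1)_{jj}\ge cp,\qquad\operatorname{tr}P_2\ge cp. \tag{3.4}
$$

Choose Lipschitz functions $\chi_1,\chi_2$ with disjoint supports, equal to one on $J_1,J_2$ respectively. Since $Q'$ commutes with $S'$, we have $\chi_1(Q')S'\chi_2(Q')=0$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. Hence (3.3) shows that $P_1S'P_2$ is negligible.

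*Stage B: reduction to three observations.* Divide the rows of $OY$ into triples, leaving at most two rows over. On a triple, the *half-turn*
$$
y_a\mapsto\tfrac23(y_1+y_2+y_3)-y_a\qquad(a=1,2,3)
$$
is a rotation of order two that fixes $\mathbf 1$. Write $x_1,x_2,x_3$ for the returns before it and $x_4,x_5,x_6$ for those after it. Call the triple good if all six vectors have squared norm at most $Rp$.

Apply the half-turn to each good triple independently with probability $1/2$, obtaining $X''$. Goodness is invariant under half-turns, so $(Y,X'')$ and $(Y,X')$ have the same law. Centring has rank one. By Stage A,
$$
V=\frac1nP_1(X'^\top X'-X''^\top X'')P_2=\frac1n\sum_l\epsilon_lT_l
$$
is negligible. Here the $\epsilon_l$ are independent fair bits and, for each triple,
$$
T_l=\mathbf 1_{\rm good}\sum_{a=1}^6\mathsf J_{aa}\,P_1x_ax_a^\top P_2,\qquad\mathsf J=\operatorname{diag}(1,1,1,-1,-1,-1).
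$$

For either sample, the matrices $Z_i=n^{-1}\Pi_Lx_ix_i^\top\Pi_L\mathbf 1\{\|x_i\|^2\le Rp\}$ are independent. They satisfy $\|Z_i\|\le KR$ and $\sum_i\mathbb EZ_i\preceq LI$. Expanding the cube gives $\mathbb E\operatorname{tr}(\sum_iZ_i)^3\le K_{R,L}\,p$. Consequently $\mathbb E\operatorname{tr}(V^\top V)^{3/2}=O(p)$, and negligibility implies $\mathbb E\|V\|_F^2=o(p)$.

The variance contributed by the bits gives $\mathbb E\|V\|_F^2\ge\lfloor n/3\rfloor\,\mathbb E\|T_1\|_F^2/(4n^2)$. Thus $\|T_1\|_F=o_P(p)$.

For the first triple, define the $6\times6$ Gram matrices $\mathsf G_k=(x_a^\top P_kx_b/p)_{a,b}$. If the triple is good, $\|T_1\|_F^2/p^2=\operatorname{tr}(\mathsf J\mathsf G_1\mathsf J\mathsf G_2)$. It is good with probability at least $1-K/R$, and $R$ is arbitrary. Therefore
$$
\operatorname{tr}(\mathsf J\mathsf G_1\mathsf J\mathsf G_2)\to0\quad\text{in probability}. \tag{3.5}
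$$

*Stage C: nonlinear margins contradict (3.5).* Let $W=Y^\top PY/n$. Since $\gamma<1$, there is a constant $\rho\in(0,1/2)$ such that $W\succeq2\rho I$ with probability tending to one. Also $\max_j|W_{jj}-1|\to0$ in probability.

Generate the first three rows of $OP$ by normalizing the Gram matrix of three independent Gaussian vectors in $\mathbf 1^\perp$. This couples the first three rows of $OY$, within Euclidean distance $O_P(1)$, to vectors that are conditionally i.i.d. $N(0,W)$ given $Y$. By Lemma 3.1, we may therefore replace the six returns in (3.5) by
$$
x_a=\tilde f(\zeta_a+\sqrt\rho\,\xi_a).
$$
For $a\le3$, the vectors $\zeta_a\sim N(0,W-\rho I)$ and $\xi_a\sim N(0,I)$ are conditionally independent. The others are their half-turns. Thus $\operatorname{Cov}(\xi_a,\xi_b)=\mathsf R_{ab}I$, where $\mathsf R$ has diagonal blocks $I_3$ and off-diagonal blocks $\frac23\mathbf 1\mathbf 1^\top-I_3$.

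Condition on $Y$ and $\zeta$. By the Gaussian Poincaré inequality, $\mathsf G_k$ is within $O_P(n^{-1/2+o(1)})$ of its conditional mean. Different coordinates $j$ are now independent. The conditional mean therefore dominates $p^{-1}\sum_j(P_k)_{jj}\mathsf V_j$, where $\mathsf V_j$ is the conditional covariance of $(x_{aj})_{a\le6}$. Mehler's formula gives
$$
\mathsf V_j=\sum_{l\ge1}\mathsf D_{jl}\mathsf R^{\circ l}\mathsf D_{jl},\qquad\mathsf D_{jl}=\operatorname{diag}\big(b_{jl}(\zeta_{aj})\big)_{a\le6},
$$
where $b_{jl}(s)=\mathbb E[\tilde f_j(s+\sqrt\rho\,\xi)h_l(\xi)]$ for a standard Gaussian scalar $\xi$.

The form in (3.5) is monotone in each positive semidefinite argument. Keep only $l=2$ in $\mathsf G_1$ and $l=1$ in $\mathsf G_2$. The pair of coordinates $(j,k)$ then contributes its weight times $v^\top\mathsf R^{\circ3}v$, where $v_a=\mathsf J_{aa}b_{j2}(\zeta_{aj})b_{k1}(\zeta_{ak})$. By diagonal dominance, $\mathsf R^{\circ3}\succeq\frac{10}{27}I$. Hence
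$$
\operatorname{tr}(\mathsf J\mathsf G_1\mathsf J\mathsf G_2)\ge\frac{10}{27}\Big(\frac1p\sum_j(P_1)_{jj}b_{j2}(\zeta_{1j})^2\Big)\Big(\frac1p\sum_k(P_2)_{kk}b_{k1}(\zeta_{1k})^2\Big)-o_P(1). \tag{3.6}
$$

Any $L^2$ limit point $f$ of $\tilde f_{j_n}$, with $j_n\in\mathcal J$, is not affine. Along the corresponding subsequence, $b_{j_n2}$ converges locally uniformly to a nonzero multiple of the second derivative of $s\mapsto\mathbb Ef(s+\sqrt\rho\,\xi)$. That derivative is analytic and not identically zero, so its zero set has measure zero. By compactness, uniformly over $W$ whose diagonal is close to one,
$$
\lim_{\varepsilon\downarrow0}\limsup_n\max_{j\in\mathcal J}\mathbb P\big(|b_{j2}(\zeta_{1j})|<\varepsilon\mid Y\big)=0 .
$$
The same holds for $b_{k1}$ over all $k$, since every limit margin is nonconstant.

By Markov's inequality and (3.4), both factors in (3.6) are bounded away from zero in probability on $\mathcal A$. This contradicts (3.5). ∎

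**Corollary 3.6 (Inadmissibility of the shrinkage oracle).** *Assume (A1)–(A3), $\gamma<1$, $cI\preceq\Sigma\preceq KI$ and $B\ge2$. Suppose that $\liminf\delta_n>0$ and that the ESD of $C$ tends to a law $H$ that is not a point mass. Let $Q_{\rm or}$ maximize $U$ over all matrices diagonal in an eigenbasis of $S$. Then*
$$
\liminf_n\mathbb E\big[U(\widehat Q_{\rm ROSA})-U(Q_{\rm or})\big]>0 .
$$

*Proof.* By Lemma 3.5,
$$
U(Q_{\rm or})=\frac1p\sum_a\frac1{u_a^\top Cu_a}\to\int\frac{\mathrm dF}{d}.
$$
The same limit is attained by a continuous rule $g$ with $g(1/(1+\ell))=1/d(\ell)$ on the support of $F$.

Expanding (1.2) at infinity shows that the covariance of $\ell$ and $d(\ell)$ under $F$ equals the variance of $H$. So $d$ is not constant, and $\lim s_n(g)>0$. Apply Theorem 2 to the training sample, and then Theorem 1(ii). ∎

### 3.4 Theorem 3: a fixed signal

**Theorem 3.** *Assume (A1)–(A3) and $\|\Sigma\|\le K$. Let $\mu$ be a deterministic unit vector, $g\in\mathcal C$ and $Q=g(G)$. Then $\mu^\top\bar Q_g\mu=\mu^\top Q\mu+o_P(1)$, and*
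$$
\mu^\top\bar Q_gC\bar Q_g\mu=\mu^\top QCQ\mu-\frac1B\sum_b\big\|C^{1/2}(g(G^{*b})-\bar Q_g)\mu\big\|^2+o_P(1).
$$
*In particular, suppose that $g>0$ on $(0,1]$. Let $w=Q\mathbf 1/(\mathbf 1^\top Q\mathbf 1)$, and define $\bar w$ likewise from $\bar Q_g$. Then $p\,\bar w^\top C\bar w\le p\,w^\top Cw+o_P(1)$.*

*Proof.* The last claim follows by taking $\mu=\mathbf 1/\sqrt p$. Indeed $\mathbb E\mu^\top S\mu\le K$, so $\mu^\top Q\mu$ is bounded away from zero in probability.

Constants and the functions $(\ell+t)^{-1}$, $t>0$, span a dense subspace of the continuous functions on $[0,\infty]$. Put $w_t=(S+tI)^{-1}\mu$. By the quadratic identity behind (3.2), it suffices to prove two claims:

(a) $\|w_t^*-w_t'\|\to0$ in probability.

(b) $\mu^\top w_t$, $\mu^\top Cw_t$ and $w_t^\top Cw_s$ differ from deterministic sequences by $o_P(1)$.

*Stage A: changing the margins slightly.* Fix $\varepsilon>0$. By Lemma 3.1(i), there are centred functions $f_j^\varepsilon$ with $\|f_j^\varepsilon-f_j\|_{L^2}\le\varepsilon$, bounded and Lipschitz with constants depending only on $\varepsilon$. Let $x_i$ denote either $f(y_i)$ or the centred version of $\tilde f(y_i)$. Put $x_i^\varepsilon=f^\varepsilon(y_i)$ and $e_i=x_i-x_i^\varepsilon$. For large $n$ we have three facts.

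1. By (2.2), $\|\operatorname{Cov}(e_i)\|\le K\varepsilon^2$.
2. By Gaussian concentration, every moment of $v^\top x_i^\varepsilon$ is bounded uniformly over unit vectors $v$. As $\varepsilon$ is arbitrary, the variables $(v^\top x_i)^2$ are uniformly integrable.
3. For some $q'>2$, $\mathbb E(\|e_i\|^2/p-K\varepsilon^2)_+^{q'/2}\to0$. To see this, truncate each $e_{ij}^2$, bound the variance of the truncated average by (2.2), and use the moment bound for the remainder.

Consider the resolvent portfolio $w=w_t$ of either sample, $(x_i)$ or $(x_i^\varepsilon)$. Write $S=S_{(i)}+v_iv_i^\top/n$, where $S_{(i)}$ is independent of row $i$. Here $v_i$ is $\sqrt{1-1/n}$ times the difference between row $i$ and the mean $\bar x_{(i)}$ of the other rows. With $R_i=(S_{(i)}+tI)^{-1}$ and $w_{(i)}=R_i\mu$,
$$
w=w_{(i)}-\frac{R_iv_i\,(v_i^\top w_{(i)})}{n+v_i^\top R_iv_i}. \tag{3.7}
$$
Thus $e_i^\top w=e_i^\top w_{(i)}-\theta_i\,v_i^\top w_{(i)}$, where Cauchy–Schwarz gives $\theta_i^2\le\|e_i\|^2/(tn)$.

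By independence, the first term has second moment at most $K_t\varepsilon^2$. So does the part of the second term that involves $\bar x_{(i)}$, since $\mathbb E\|\bar x_{(i)}\|^2\le K$. The rest of the second term obeys the same bound on the event $\|e_i\|^2\le2K\varepsilon^2p$.

The complementary event contributes $o(1)$. For the sample $(x_i^\varepsilon)$, this follows from facts 2 and 3 by Hölder's inequality. For the sample $(x_i)$, substitute $e_i=(x_i-\bar x_{(i)})+(\bar x_{(i)}-x_i^\varepsilon)$ to obtain $\theta_i^2\le K_{t,\varepsilon}(1+\|\bar x_{(i)}\|^2/n)$, and use uniform integrability. For both portfolios, therefore,
$$
\limsup_n\frac1n\sum_i\mathbb E(e_i^\top w)^2\le K_t\varepsilon^2. \tag{3.8}
$$

Each portfolio minimizes $t\|w\|^2+\|PXw\|^2/n-2\mu^\top w$ for its own sample. At the minimizer, $\|PXw\|^2/n\le1/t$. Adding the two strong-convexity inequalities and using (3.8) gives
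$$
\limsup_n\mathbb E\|w_t-w_t^\varepsilon\|^2\le K_t\varepsilon. \tag{3.9}
$$

*Stage B: the two claims.* The resolvent is Lipschitz in $PX/\sqrt n$ for the operator norm. Lemma 3.3(ii) therefore lets us replace $X^*$ by $\tilde f(OY)$. Applying (3.9) to both $\tilde f$ and $f$ proves (a).

For (b), inequality (3.9) lets us use the margins $f^\varepsilon$. By (3.7) and fact 2, deleting a row changes each of the three quantities by $O(1/n)$ in root mean square. The Efron–Stein inequality bounds their variances by $O(1/n)$. ∎

### 3.5 Theorem 4: optimality among all rules

**Theorem 4.** *Assume (A2)–(A4), and let $\varepsilon_0$ be sufficiently small in terms of $c$ and $K$. Let $\mu$ be independent of the data and uniform on the unit sphere. Then*
$$
\lim_{\eta\downarrow0}\limsup_n\Big[\sup_w\mathbb E\,U_\mu\big(w(\mu,X)\big)-\mathbb E\,U(\widehat Q_\eta)\Big]=0 .
$$
*Expectations include the draw of $\Psi$. The supremum runs over all measurable portfolios, including those that know $f$, $\beta$ and the eigenvalues of $\Psi$.*

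*Proof.* Write $Y=Y_1+ED$. The rows of $Y_1$ are $N(0,\beta\beta^\top)$, those of $E$ are $N(0,\Psi)$, and $Y_1$ is independent of $(E,\Psi)$. In this proof, a bar denotes conditional expectation given $(Y_1,E)$.

*Stage A: reduction to a posterior mean.* Completing the square shows that no rule has expected utility above $\mathbb E\operatorname{tr}\bar C^{-1}/p$. By (2.2), $\bar C\succeq\varepsilon_0I$. The floor in Algorithm 2 therefore changes $\widehat C$ by at most $\|\widehat C-\bar C\|_1$ in trace norm, and
$$
\mathbb E[U(\widehat Q_\eta)\mid Y_1,E]\ge\frac1p\operatorname{tr}\bar C^{-1}-\frac4{\varepsilon_0^2p}\|\widehat C-\bar C\|_1 .
$$
Write $A\approx A'$ if $\|A-A'\|_1/p\to0$ in probability as $n\to\infty$ and then $\eta\downarrow0$. As $U(\widehat Q_\eta)$ is bounded, it remains to prove $\widehat C\approx\bar C$.

*Stage B: the latent posterior mean.* Under the unconditioned Haar prior, rotation invariance makes $\bar\Psi$ scalar on each eigenspace of $E^\top E$. Apply Lemma 3.5 conditionally on $\Psi$. It identifies these scalars on the positive spectrum. When $\gamma>1$, its weak convergence statement also identifies the scalar on the null space, whose relative dimension tends to $F(\{0\})$. Thus
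$$
p^{-1}\mathbb E\|\bar\Psi-d(E^\top E/n)\|_F^2\to0. \tag{3.10}
$$
The conditioning in (A4) changes the prior by $o(1)$ in total variation, and hence changes bounded quadratic risks by $o(1)$. So $d(E^\top E/n)$ remains asymptotically Bayes, and (3.10) persists.

The optimality of $\widehat Z_1$ gives $\|\widehat Z_1-Y_1\|_F^2\le2\langle\widehat Z_1-Y_1,\widehat Z-Y_1\rangle$. By Lemma 3.2,
$$
\|\widehat Z_1-Y_1\|_F\le2\sqrt{2\hat r}\,\|ED\|+2\|\widehat Z-Y\|_F=o_P(\sqrt{np}).
$$
As $r=o(n)$, it follows that $\widehat Z_1^\top\widehat Z_1/n\approx\beta\beta^\top$. As $D\succeq cI$, normalizing the residual columns gives $\|\widehat D-D\|_F=o_P(\sqrt p)$ and $\|\widehat E-E\|_F=o_P(\sqrt{np})$.

The ESD of $\widehat E^\top\widehat E/n$ therefore tends to $F$. For fixed $\eta$, the function $\hat d_\eta$ converges locally uniformly in probability to
$$
d_\eta(\ell)=\frac{\operatorname{Im}\Theta(\ell+i\eta)}{\operatorname{Im}m(\ell+i\eta)}.
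$$
This is a Poisson-kernel average of $d$ with respect to $F$. It is continuous on $[0,\infty]$ and tends to $d$ in $L^2(F)$ as $\eta\downarrow0$. By Lemma 3.4(ii) and (3.10), $\hat d_\eta(\widehat E^\top\widehat E/n)\approx\bar\Psi$.

The matrix in step 4 is thus $\approx\bar\Sigma$ before rescaling. Its diagonal is close to one on average, so (3.1) gives $\widehat\Sigma\approx\bar\Sigma$.

*Stage C: from latent correlation to return covariance.* The distance $\|\hat f_j^0-f_j\|_{L^2}$ is the Wasserstein distance between $\widehat F_j$ and the law of $f_j(\xi)$, $\xi\sim N(0,1)$. Its mean square tends to zero uniformly in $j$, by the Glivenko–Cantelli theorem and (A2). Hence $\widehat C\approx\mathcal M(f,\widehat\Sigma)$.

As in Lemma 3.1(i), absorbing the diagonal of $\Sigma$ changes each $f_j$ by $o(1)$ in $L^2$, uniformly. So $C$ is within $o(p)$ in trace norm of $\mathcal M(f,\Sigma^\circ)$, where $\Sigma^\circ\approx\Sigma$ is the correlation matrix of $\Sigma$.

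Let $\mathcal M_l$ be the sum (2.1) truncated at $k=l$. On correlation matrices, the truncation error has trace norm $\sum_j\sum_{k>l}a_{jk}^2$. By compactness this is at most $\omega_lp$, with $\omega_l\to0$.

Entrywise multiplication by a positive semidefinite matrix with bounded diagonal is bounded in trace norm. By telescoping, $\mathcal M_l$ is therefore Lipschitz in trace norm on positive semidefinite matrices with diagonal at most two. In particular, $\mathcal M_l(\widehat\Sigma)\approx\mathcal M_l(\bar\Sigma)$.

By Taylor's formula, entry $(j,k)$ of $\overline{\mathcal M_l(\Sigma)}-\mathcal M_l(\bar\Sigma)$ is bounded by $K_l\operatorname{Var}(\Sigma_{jk}\mid Y_1,E)$ in absolute value. Moreover,
$$
\mathbb E\operatorname{Var}(\Sigma_{jk}\mid Y_1,E)^2\le\mathbb E\big(\Sigma_{jk}-(Y^\top Y/n)_{jk}\big)^4\le Kn^{-2}.
$$
The difference has Frobenius norm $O_P(1)$, and hence trace norm $O_P(\sqrt p)$. Letting $l\to\infty$ last proves $\widehat C\approx\bar C$. ∎

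### 3.6 Deferred proofs

*Proof of Lemma 3.5.* Approximate the margins in $L^2$ by Lipschitz functions and apply the Gaussian Poincaré inequality. This gives
$$
\sup_{\|A\|\le1}\mathbb E|x^\top Ax-\operatorname{tr}(AC)|=o(p). \tag{3.11}
$$
For i.i.d. centred rows with bounded $C$ and limiting population ESD $H$, condition (3.11) implies convergence of the sample ESD to (1.1) (Bai and Zhou, 2008; Yaskov, 2016).

Let $R_z=(S-zI)^{-1}$. Centring or deleting a row changes the normalized traces below by $O(1/p)$. Apply Sherman–Morrison and (3.11) to each row in $\operatorname{tr}(SR_z)$. With $\Theta_n=\operatorname{tr}(CR_z)/p$, we get
$$
1+zm(z)=\frac{\Theta_n}{1+\gamma\Theta_n}+o_P(1).
$$
Thus $\Theta_n\to\Theta$, which is the second assertion. The same calculation for $\operatorname{tr}(SR_zCR_{z'})$ gives
$$
\frac1p\operatorname{tr}(CR_zCR_{z'})\to(1+\gamma\Theta(z))(1+\gamma\Theta(z'))\int\frac{\ell\,d(\ell)\,F(\mathrm d\ell)}{(\ell-z)(\ell-z')}.
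$$
Take $z=x+i\eta$ and combine the cases $z'=\bar z$ and $z'=z$:
$$
\frac{2\eta}{\pi p}\operatorname{tr}\big[(C\operatorname{Im}R_z)^2\big]\to\frac1\pi|1+\gamma\Theta|^2\operatorname{Im}(z\Theta)-\frac\eta\pi\operatorname{Re}\big[(1+\gamma\Theta)^2(z\Theta)'\big].
$$
As $\eta\downarrow0$, the first term on the right tends to $d(x)^2F'(x)$, uniformly on compact subsets of $(0,\infty)$. The second tends to zero by Cauchy's estimate and the boundary continuity of $\Theta$.

The left side is at least
$$
\frac1p\sum_a(u_a^\top Cu_a)^2\,\frac{2\eta^3}{\pi|\ell_a-z|^4},
$$
and this kernel is an approximate identity. Integrating over intervals slightly larger than $J$ gives
$$
\frac1p\sum_{\ell_a\in J}(u_a^\top Cu_a)^2\le\int_Jd^2\,\mathrm dF+o_P(1).
$$
Expand the square in the last assertion and use the first two. ∎

## 4 Mean–Variance and Minimum-Variance Portfolios: Two Examples

### 4.1 The size of the gain

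**Proposition 4.1.** *Assume (A2)–(A4) with $\beta=0$. Suppose all margins equal one fixed $f$, with first Hermite coefficient $1$ and variance $1+t$. Let $(F_t,d_t)$ be given by (1.1)–(1.2) for the law $H$ shifted by $t$. The best limiting utilities among all rules and among shrinkage rules are, respectively,*
$$
U^{\rm all}=\int\frac{\mathrm dF_0}{d_0+t},\qquad U^{\rm shr}=\int\frac{\mathrm dF_t}{d_t}.
$$
*For $\gamma=2$ and $H=\frac12\delta_{t^2}+\frac12\delta_{2-t^2}$, the ratio $U^{\rm all}/U^{\rm shr}$ is at least a constant multiple of $t^{-1/2}$ as $t\downarrow0$.*

Such margins exist: take $f(z)=z+\sqrt{t/6}\,(z^3-3z)$. Thus nearly Gaussian margins can produce an arbitrarily large advantage when the latent matrix is ill conditioned.

*Proof.* Under the Haar prior, $\sum_{j\ne k}\Psi_{jk}^4=O_P(1)$. Hence (2.1) gives $\|C-\Psi-tI\|_1=o_P(p)$. The first formula follows from (3.10) and the proof of Theorem 4. The second follows from Lemma 3.5 by maximizing pointwise.

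Put $\kappa=-z(1+\gamma\Theta)$. For $\gamma=2$ and two equally weighted atoms $\tau_1<\tau_2$, equation (1.1) becomes
$$
\frac z\kappa=-1+\frac{\tau_1}{\tau_1+\kappa}+\frac{\tau_2}{\tau_2+\kappa}. \tag{4.1}
$$
The atom of $F$ at zero has mass $1/2$. Taking the residue in (1.2) gives $d(0)=\kappa(0)=\sqrt{\tau_1\tau_2}$. Therefore $U^{\rm all}\ge1/(2(1+\sqrt2)t)$, while the atom contributes only $O(t^{-1/2})$ to $U^{\rm shr}$.

For $F$-almost every $\ell>0$, the number $\kappa$ is not real. Put $\pi_k=\tau_k^2/|\tau_k+\kappa|^2$. Taking imaginary parts of (4.1), after and before multiplication by $\kappa$, gives
$$
\pi_1+\pi_2=1,\qquad\frac1{d(\ell)}=\frac{\pi_1}{\tau_1}+\frac{\pi_2}{\tau_2}.
$$
The triangle inequality gives $\tau_2/\sqrt{1-\pi_1}\le\tau_2+\tau_1/\sqrt{\pi_1}$. It follows that $\pi_1^{3/2}\le2\tau_1/\tau_2$. For the shifted law, this yields $1/d_t(\ell)=O(t^{-1/3})$, so $U^{\rm shr}=O(t^{-1/2})$. ∎

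*Remark.* If $\beta=0$ and the margins are odd, the model is invariant under sign changes of the assets. Shrinkage rules, $\widehat Q_\eta$ and $\bar C^{-1}$ are equivariant under them. Theorem 4 and Proposition 4.1 then also hold for expected utility at the fixed signal $\mu=\mathbf 1/\sqrt p$.

### 4.2 The cost of rescaling the latent matrix

**Proposition 4.2.** *Let $f_j(z)=z^3$ and $\Sigma=\beta\beta^\top+\operatorname{diag}(1-\beta_j^2)$. Suppose $\beta_j$ takes three fixed distinct values in $(0,1)$, each for a third of the assets. The minimum variance under $\mathbf 1^\top w=1$ is $O(1/p)$. The portfolio proportional to $\Sigma^{-1}\mathbf 1$ has variance bounded away from zero.*

All marginal scales are equal here. The second portfolio is therefore what rescaling gives when $\Sigma$ is known exactly.

*Proof.* By (2.1), $C$ equals $9\beta\beta^\top+6\beta^{\circ3}(\beta^{\circ3})^\top$ plus a bounded nonnegative diagonal matrix. The vectors $\mathbf 1,\beta,\beta^{\circ3}$ are linearly independent. Weights of order $1/p$ can therefore meet the budget and remove both exposures.

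The vector $\Sigma^{-1}\mathbf 1$ has entries $(1-b\beta_j)/(1-\beta_j^2)+O(1/p)$, where $b>0$ solves $\sum_j\beta_j(1-b\beta_j)/(1-\beta_j^2)=0$. Its inner product with $\beta^{\circ3}$ is
$$
\sum_j\frac{\beta_j(1-b\beta_j)(\beta_j^2-b^{-2})}{1-\beta_j^2}+O(1)\le-cp,
$$
because every summand is nonpositive and at most one of the three groups contributes zero. As $0<\mathbf 1^\top\Sigma^{-1}\mathbf 1\le Kp$, the normalized exposure stays away from zero. ∎

## 5 Discussion and Conclusion

Under a Gaussian copula, nonlinear margins add noise to the sample covariance matrix. Eigenvalue shrinkage keeps the eigenvectors affected by that noise. Ranks allow the noise to be averaged out, and under (A4) they allow the best possible utility to be reached.

The results rely on the Gaussian copula and on independent observations. They are asymptotic, and we report no simulations or backtest. Theorem 4 is an average-case statement over residual eigenvectors, and Theorem 3 excludes pervasive factors. We leave two extensions of the equality case unproved.

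**Conjecture 5.1 (More assets than observations).** Theorem 2 remains true for $\gamma\ge1$.

**Conjecture 5.2 (Strict gain for every signal).** In Theorem 3, suppose also that $\Sigma\succeq cI$, $B\ge2$ and $\liminf\delta_ns_n(g)>0$. Then the expected variance reduction is bounded away from zero for every sequence of unit signals.
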